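# Surjectivity results for semimonotone operators beyond the regularity window

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a maximal ρ-semimonotone operator $T$ on a Hilbert space, Gárciga Otero and Iusem proved that $T+\lambda I$ is onto, with Lipschitz inverse, when λ lies in an explicit interval. We reach the same conclusion on every interval where $T+\lambda I$ is expansive, provided that at one point of it the expansivity exceeds a threshold set by the local distance from the resolvent of $T$ to gradient maps. The threshold is sharp, and the original interval always qualifies. When the resolvent is a gradient, we characterize all real λ for which $b\in(T+\lambda I)(x)$ is well posed. We also show that maximality is automatic for semimonotone subdifferentials of locally weakly convex functions, and for semimonotone gradients that are locally Hölder with exponent above $1/2$. The main tool is an invariance of domain theorem for Lipschitz gradients which needs neither compactness nor second derivatives.

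**keywords:** semimonotonicity, surjectivity, expansive operators, invariance of domain, weak convexity.

## 1 Introduction

We first fix the classes of operators to be studied. Throughout, $H\ne\{0\}$ is a real Hilbert space, and $G(T)$ and $\operatorname{Ran}T$ denote the graph and the range of $T:H\to\mathcal P(H)$.

**Definition 1.** *Let $\rho\in(0,1)$, $\nu>0$ and $\lambda\in\mathbb R$.*

*i) $T$ is ρ-semimonotone if, for all $(x,u),(y,v)\in G(T)$,*
$$\langle x-y,u-v\rangle\ge-\frac\rho2\left(\|x-y\|^2+\|u-v\|^2\right).$$
*It is maximal ρ-semimonotone if, moreover, no ρ-semimonotone operator has a strictly larger graph.*

*ii) $T$ is ν-expansive if $\|u-v\|\ge\nu\|x-y\|$ for all $(x,u),(y,v)\in G(T)$. It is expansive if this holds for some $\nu>0$.*

*iii) λ is regular for $T$ if $T+\lambda I$ is onto and has a point-to-point Lipschitz inverse, that is, if $T+\lambda I$ is onto and expansive.*

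We also need to measure how far an operator is from being a subdifferential.

**Definition 2.** *i) Let $U\subset H$ be open and convex. A lower semicontinuous $\varphi:U\to\mathbb R\cup\{+\infty\}$ is weakly convex, with constant $c\ge0$, if $\varphi+\frac c2\|\cdot\|^2$ is convex. We write $u\in\partial\varphi(x)$ when $\varphi(x)<\infty$ and*
$$\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-\frac c2\|y-x\|^2\qquad\forall y\in U.\tag{1}$$

*ii) The asymmetry $a(T)\in[0,\infty]$ is the infimum of the numbers $\ell\ge0$ such that every point of $H$ is the center of an open ball $U$ on which $T=\partial\varphi+K$, with φ weakly convex on $U$ and $K:U\to H$ Lipschitz with constant ℓ.*

The set $\partial\varphi(x)$ is the Fréchet subdifferential, so it is local and independent of $c$. Clearly $a(T+\lambda I)=a(T)$. The asymmetry of a Lipschitz map is at most its Lipschitz constant, and that of a $C^1$ map is at most $\frac12\sup_x\|T'(x)-T'(x)^*\|$.

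Put
$$\theta=\frac{\sqrt{1-\rho^2}}{\rho},\qquad\beta=\rho^{-1}-\theta,\qquad\eta=\rho^{-1}+\theta .$$
Gárciga Otero and Iusem [10] introduced semimonotone operators and proved that, when $T$ is maximal ρ-semimonotone, every λ in the *regularity window* $(\beta,\eta)$ is regular. Their Lipschitz constant for $(T+\lambda I)^{-1}$ can be written as
$$L(\lambda)=\left(\theta-|\lambda-\rho^{-1}|\right)^{-1}.\tag{2}$$

Linear operators suggest that more is true. A self-adjoint operator is invertible as soon as it is expansive. Hence every gap in its spectrum yields regular parameters, whereas the window accounts for only one gap. On the other hand, the unilateral shift is expansive and not onto. A theorem that reaches the other gaps must therefore take symmetry into account.

The result of [10] was extended to inequalities with two real parameters by Evens, Pas, Latafat and Patrinos [8, Proposition 4.12], and to operator-valued parameters by Alcantara, Dao and Takeda [1, Appendix B]. These are the closest results to ours. Both require maximality with respect to the inequality in use. For $\lambda>0$, expansivity of $T+\lambda I$ is such an inequality, but maximality with respect to it is equivalent to the surjectivity we want to prove. So these results do not decide what happens in the other gaps. Brito, Lara and Yuan [3] dispense with maximality for operators that are hypomonotone relative to a zero. They take λ above the hypomonotonicity constant, and impose continuity conditions involving compactness or the weak topology.

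Our main result, Theorem 3, contains the surjectivity theorem of [10] and the constant (2), and gives a sharp sufficient condition for the other gaps to consist of regular parameters. When the resolvent of $T$ is a gradient, it describes all regular parameters and all parameters giving a well posed problem. Theorem 4 shows that maximality follows from the inequality $a(T)<\theta$, where again the constant is optimal.

In finite dimension such conclusions follow from Brouwer's invariance of domain. For differentiable operators one can combine linear theory with an inverse function theorem, such as the one in [6]. The difficulty lies in nonsmooth operators in infinite dimension. There, even a continuous expansive map whose range has interior points may fail to be onto, as Ives and Preiss [11] showed in answer to a question of Nirenberg.

We prove that invariance of domain does hold for Lipschitz gradients that are closed embeddings on a ball (Theorem 1). As far as we know, this is new. The proof minimizes the difference between a function and its Moreau envelope, which is a gap function in the spirit of Fukushima [9]. The minimum is shown to be attained for a dense set of data by the perturbation argument of Ekeland and Lebourg [7]. The passage from gradients to general operators uses the classical method of continuity.

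## 2 Expansive operators

The first four propositions collect standard facts in the form needed later.

**Proposition 1.** *$T$ is ρ-semimonotone if and only if $T+\rho^{-1}I$ is θ-expansive. In that case, $T$ is maximal if and only if $T+\rho^{-1}I$ is onto.*

*Proof.* The first assertion follows from the identity
$$\frac2\rho\langle x,u\rangle+\|x\|^2+\|u\|^2=\|u+\rho^{-1}x\|^2-\theta^2\|x\|^2 .$$
Thus $T\mapsto(T+\rho^{-1}I)^{-1}$ is an inclusion-preserving bijection between ρ-semimonotone operators and $\theta^{-1}$-Lipschitz maps from subsets of $H$ into $H$. By the Kirszbraun–Valentine theorem [12], each such map extends to $H$ with the same constant. Hence the maximal ones are those defined everywhere. □

**Proposition 2.** *Let $S:H\to\mathcal P(H)$, let $K$ be a Lipschitz map from the domain of $S$ into $H$, and let $\nu>0$. Assume that $S_s=S+sK$ is ν-expansive for every $s\in[0,1]$. If $\operatorname{Ran}S_0$ is open, then so is $\operatorname{Ran}S_1$.*

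*Proof.* Let ℓ be a Lipschitz constant of $K$. It suffices to show that openness passes from $S_s$ to $S_{s+\varepsilon}$ whenever $\varepsilon>0$ and $\varepsilon\ell\le\nu/2$.

Take $b_0\in S_{s+\varepsilon}(x_0)$ and put $w_0=b_0-\varepsilon K(x_0)\in S_s(x_0)$. Let $D\subset\operatorname{Ran}S_s$ be a closed ball with center $w_0$ and radius $r>0$. If $\|b-b_0\|\le r/2$, the map
$$w\mapsto b-\varepsilon K(S_s^{-1}(w))$$
is $\frac12$-Lipschitz on $D$ and moves $w_0$ by at most $r/2$. It therefore maps $D$ into itself and has a fixed point $w$. For $x=S_s^{-1}(w)$ we get $b=w+\varepsilon K(x)\in S_{s+\varepsilon}(x)$. □

**Proposition 3.** *An operator with finite asymmetry has closed graph. An expansive operator with closed graph has closed range.*

*Proof.* For the first assertion, work in a ball around the limit point and pass to the limit in (1), using the lower semicontinuity of φ and the continuity of $K$. For the second, if $(x_k,u_k)$ lies in the graph and $\{u_k\}$ converges, then $\{x_k\}$ is a Cauchy sequence. □

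**Proposition 4.** *Let φ be proper and weakly convex on $H$ with constant $c$, and let $t>0$ satisfy $tc\le1/2$. Then the minimum in*
$$\varphi_t(z)=\min_x\left\{\varphi(x)+\frac1{2t}\|x-z\|^2\right\}$$
*is attained at a unique point $P(z)$, characterized by $(z-P(z))/t\in\partial\varphi(P(z))$. The map $P$ is 2-Lipschitz, and $\varphi_t$ is Fréchet differentiable with $\nabla\varphi_t=(I-P)/t$.*

*Proof.* With $g=\varphi+\frac c2\|\cdot\|^2$ and $s=1-tc$, the expression in braces equals
$$g(x)+\frac s{2t}\left\|x-\frac zs\right\|^2-\frac c{2s}\|z\|^2 .$$
The assertions thus reduce to Moreau's results for the convex function $g$, whose proximal map is nonexpansive; see [2, Chapters 12 and 16]. □

### 2.1 The case of gradients

We use two density theorems from [4, Chapter 1, Sections 3 and 6].

(D1) If $\mu:H\to\mathbb R$ is continuous, then for every $b$ in a dense set there are $w\in H$ and $C\ge0$ such that $\mu(b+d)\ge\mu(b)+\langle w,d\rangle-C\|d\|^2$ for all small $d$.

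(D2) If $A\subset H$ is nonempty and closed, the points having a nearest point in $A$ are dense in $H$.

**Theorem 1.** *Let $h$ be a real function, Fréchet differentiable on a neighborhood of a closed ball $D$ with center $x_0$ and positive radius. Assume that $F=\nabla h$ is Lipschitz on $D$ and that*
$$\text{a sequence }\{x_k\}\subset D\text{ converges whenever }\{F(x_k)\}\text{ converges.}\tag{3}$$
*Then $F(D)$ is a neighborhood of $F(x_0)$.*

*Proof.* After translating and subtracting a linear function, we may assume that $x_0=0$ and $F(0)=0$. Let $3r$ be the radius of $D$. Applying (3) to alternating sequences shows that $F$ is injective on $D$. It then follows from (3) that $F(D)$ is closed and that
$$\sigma=\inf\{\|F(y)\|:\ y\in D,\ \|y\|\ge r\}>0 .$$

Let $D'$ be the closed ball with center $0$ and radius $2r$. Multiply $h$ by $\chi(\|x\|^2)$, where χ is smooth, equals $1$ on $[0,4r^2]$ and vanishes on $[8r^2,\infty)$, and extend the product by zero. The new function has an $M$-Lipschitz gradient on $H$ for some $M>0$, and neither the function nor its gradient has changed on $D'$. We keep the names $h$ and $F$. Since the original set $F(D)$ is closed, it suffices to prove that $F(D')$ contains a dense subset of a ball around $0$.

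*Step 1: a gap function.* Let $t=1/(2M)$, and let $h_t$ and $P$ be given by Proposition 4. Define
$$\Gamma(y,b)=\max_x\left\{h(y)-h(x)+\langle b,x-y\rangle-\frac1{2t}\|x-y\|^2\right\}=h(y)-h_t(y+tb)+\frac t2\|b\|^2 .$$
The maximum is attained at $x=P(y+tb)$, and Proposition 4 gives
$$x-y=t(b-F(x)),\qquad\nabla_y\Gamma(y,b)=F(y)-F(x),\qquad\nabla_b\Gamma(y,b)=x-y .\tag{4}$$
In particular $\nabla_b\Gamma(y,\cdot)$ is $2t$-Lipschitz. The first equation in (4), together with $tM=1/2$, yields
$$\|x-y\|\le2t\|F(y)-b\| .\tag{5}$$
For all $x,y$ we have $|h(x)-h(y)-\langle F(y),x-y\rangle|\le\|x-y\|^2/(4t)$. Inserting this in the definition of Γ and maximizing, we obtain
$$\frac t3\|F(y)-b\|^2\le\Gamma(y,b)\le t\|F(y)-b\|^2 .\tag{6}$$

Choose $\delta>0$ with $3\delta<\sigma$ and $4t\delta\le r$. We claim that
$$\|b\|<\delta,\quad y\in D',\quad\Gamma(y,b)\le t\delta^2\quad\Longrightarrow\quad\|y\|<r,\quad P(y+tb)\in D'.\tag{7}$$
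Indeed, (6) gives $\|F(y)-b\|\le2\delta$. Thus $\|F(y)\|<\sigma$, which forces $\|y\|<r$. By (5), $\|P(y+tb)-y\|\le4t\delta\le r$, and the claim follows.

*Step 2: the minimum is attained for a dense set of $b$.* Let
$$\mu(b)=\inf_{y\in D'}\Gamma(y,b).$$
By (6), $0\le\mu(b)\le\Gamma(0,b)\le t\|b\|^2$. By (4) and (5), the functions $\Gamma(y,\cdot)$ with $y\in D'$ share a Lipschitz constant on each bounded set. Hence μ is continuous.

Fix $b$ with $\|b\|<\delta$ for which $w$ and $C$ as in (D1) exist. Choose $y_k\in D'$ with $\Gamma(y_k,b)\le\mu(b)+k^{-2}$, and put $x_k=P(y_k+tb)$. By (7), $\|y_k\|<r$ and $x_k\in D'$ for large $k$. For all small $d$,
$$\mu(b)+\langle w,d\rangle-C\|d\|^2\le\Gamma(y_k,b+d)\le\mu(b)+k^{-2}+\langle x_k-y_k,d\rangle+t\|d\|^2 .$$
Letting $d$ range over the sphere of radius $1/k$, we get, for large $k$,
$$\|w-(x_k-y_k)\|\le\frac{1+C+t}{k}.$$
By (4), $F(x_k)=b-(x_k-y_k)/t$, so $\{F(x_k)\}$ converges. Now (3) shows that $\{x_k\}$ converges to some $x\in D'$. Then $\{y_k\}$ converges to $y=x-w$. By continuity, $\|y\|\le r$, $x=P(y+tb)$ and $\Gamma(y,b)=\mu(b)$.

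*Step 3: the minimizer solves the equation.* The point $y$ is interior to $D'$, so $\nabla_y\Gamma(y,b)=0$. By (4) this means $F(y)=F(x)$. Injectivity on $D'$ gives $x=y$, and the first equation in (4) gives $F(x)=b$. By (D1), such points $b$ are dense in the open ball of radius δ around $0$. □

The Moreau envelope carries this result over to nonsmooth functions.

**Lemma 1.** *If φ is weakly convex on an open ball $U$ and $\partial\varphi$ is expansive, then $\operatorname{Ran}\partial\varphi$ is open.*

*Proof.* Let $\partial\varphi$ be ν-expansive and take $\bar u\in\partial\varphi(\bar x)$. Choose a closed ball $B\subset U$ centered at $\bar x$. Let $g$ equal φ on $B$ and $+\infty$ elsewhere. Then $g$ is proper and weakly convex on $H$, and $\partial g=\partial\varphi$ on the interior of $B$.

Apply Proposition 4 to $g$, with $t$ small, and put $F=\nabla g_t$ and $\bar z=\bar x+t\bar u$. The map $F$ is Lipschitz, $P(\bar z)=\bar x$ and $F(\bar z)=\bar u$. For $z$ in a small closed ball $D$ around $\bar z$, the point $P(z)$ is interior to $B$, so $F(z)\in\partial\varphi(P(z))$. Since $z=P(z)+tF(z)$,
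$$\|z-z'\|\le(\nu^{-1}+t)\|F(z)-F(z')\|\qquad\forall z,z'\in D .$$
Hence (3) holds. By Theorem 1, the set $F(D)\subset\operatorname{Ran}\partial\varphi$ is a neighborhood of $\bar u$. □

For gradients that are only Hölder continuous, we use finite differences instead.

**Lemma 2.** *Let $h:H\to\mathbb R$ be Fréchet differentiable. If $F=\nabla h$ is expansive and locally Hölder with exponent $\alpha>1/2$, then $F$ is onto.*

*Proof.* Let $F$ be ν-expansive. Its range is closed by Proposition 3. Suppose that it is not $H$. By (D2), some $b\notin F(H)$ has a nearest point $F(x_0)$ in $F(H)$. Put $d=\|F(x_0)-b\|$ and $e=(F(x_0)-b)/d$. Expanding $\|F(x)-b\|^2\ge d^2$, we find a constant $C$ such that, for $x$ near $x_0$,
$$\langle F(x)-F(x_0),e\rangle\ge-\frac1{2d}\|F(x)-F(x_0)\|^2\ge-C\|x-x_0\|^{2\alpha}.\tag{8}$$
For $t>0$ define
$$\Psi_t(x)=\frac{h(x+te)-h(x)}t-\langle F(x_0),e\rangle=\int_0^1\langle F(x+ste)-F(x_0),e\rangle\,ds .$$
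Expansivity gives $\|\nabla\Psi_t(x)\|=\|F(x+te)-F(x)\|/t\ge\nu$ for all $x$.

Since $2\alpha>1$, we can fix $r>0$ so small that (8) holds for $\|x-x_0\|\le2r$ and $C(2r)^{2\alpha}<\nu r/4$. Then fix $t\in(0,r]$ with $\Psi_t(x_0)<\nu r/4$. On the closed ball $D$ of radius $r$ around $x_0$, (8) gives
$$\Psi_t(x_0)-\inf_D\Psi_t<\nu r/2 .$$
By Ekeland's principle [5], some $x\in D$ minimizes $\Psi_t+\frac\nu2\|\cdot-x\|$ on $D$ and satisfies $\Psi_t(x)+\frac\nu2\|x-x_0\|\le\Psi_t(x_0)$. The latter inequality makes $x$ interior to $D$. Hence $\|\nabla\Psi_t(x)\|\le\nu/2$, a contradiction. □

## 3 Regularity properties

The results on semimonotone operators rest on the following surjectivity criterion.

**Theorem 2.** *If $S:H\to\mathcal P(H)$ has nonempty graph, is ν-expansive and satisfies $a(S)<\nu$, then $S$ is onto.*

*Proof.* Fix ℓ with $a(S)<\ell<\nu$. Let $U$ be a ball on which $S=\partial\varphi+K$ as in Definition 2. For each $s\in[0,1]$, the operator
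$$\partial\varphi+sK=S|_U-(1-s)K$$
is $(\nu-\ell)$-expansive. Its range is open for $s=0$ by Lemma 1, and hence for $s=1$ by Proposition 2. Such balls cover $H$, so $\operatorname{Ran}S$ is open. It is also nonempty, and it is closed by Proposition 3. Therefore it equals $H$. □

Now let $T$ be maximal ρ-semimonotone. By Proposition 1, its resolvent $R=(T+\rho^{-1}I)^{-1}$ is a $\theta^{-1}$-Lipschitz map defined on all of $H$. In particular $a(R)\le\theta^{-1}$. For $\lambda\in\mathbb R$ put
$$m(\lambda)=\inf\frac{\|u-v+\lambda(x-y)\|}{\|u-v+\rho^{-1}(x-y)\|},$$
where the infimum is over distinct points $(x,u),(y,v)$ of $G(T)$. Let $\mathcal E(T)$ be the set of λ for which $T+\lambda I$ is expansive. No parameter outside $\mathcal E(T)$ can be regular.

**Theorem 3.** *Let $T$ be maximal ρ-semimonotone, with $R$, $m$ and $\mathcal E(T)$ as above.*

*i) The set $\mathcal E(T)$ equals $\{\lambda:m(\lambda)>0\}$, is open, and contains $(\beta,\eta)$.*

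*ii) Let $J$ be a connected component of $\mathcal E(T)$ which contains a point $\lambda_0$ such that*
$$m(\lambda_0)>a(R)\,|\lambda_0-\rho^{-1}| .\tag{9}$$
*Then, for every $\lambda\in J$, the operator $T+\lambda I$ is onto, and its inverse is point-to-point and Lipschitz with constant $1/(\theta m(\lambda))$.*

*iii) Assume that $R$ is the gradient of a Fréchet differentiable function. Then the regular parameters are exactly the points of $\mathcal E(T)$. Moreover, for every $\lambda\in\mathbb R$, the following are equivalent:*

*(a) $T+\lambda I$ is onto and has a point-to-point continuous inverse;*

*(b) whenever $(x_k,u_k)\in G(T)$ and $\{u_k+\lambda x_k\}$ converges, $\{x_k\}$ converges.*

*Proof.* The map $p\mapsto(R(p),\,p-\rho^{-1}R(p))$ is a bijection from $H$ onto $G(T)$. If $(x,u)$ corresponds to $p$, then
$$u+\lambda x=F_\lambda(p),\qquad\text{where}\quad F_\lambda=I+(\lambda-\rho^{-1})R .\tag{10}$$
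Thus $\operatorname{Ran}(T+\lambda I)=F_\lambda(H)$, and $m(\lambda)$ is the infimum of $\|F_\lambda(p)-F_\lambda(q)\|/\|p-q\|$ over $p\ne q$.

(i) If $m(\lambda)>0$, then
$$\|R(p)-R(q)\|\le\frac{\|p-q\|}\theta\le\frac{\|F_\lambda(p)-F_\lambda(q)\|}{\theta m(\lambda)},\tag{11}$$
so $T+\lambda I$ is $\theta m(\lambda)$-expansive. Conversely, if $T+\lambda I$ is ν-expansive, (10) gives
$$\|p-q\|\le\left(1+\frac{|\lambda-\rho^{-1}|}\nu\right)\|F_\lambda(p)-F_\lambda(q)\|,$$
so $m(\lambda)>0$. By (10), $m$ is $\theta^{-1}$-Lipschitz and $m(\rho^{-1})=1$. Hence $\mathcal E(T)$ is open and
$$m(\lambda)\ge1-\frac{|\lambda-\rho^{-1}|}\theta .\tag{12}$$
The right side is positive on $(\beta,\eta)$.

(ii) Put $\tau=\lambda_0-\rho^{-1}$. Suppose that $R=\partial\varphi+K$ on a ball $U$, as in Definition 2. Then $\partial\varphi=R-K$ is point-to-point and Lipschitz on $U$. Using (1) at both $x$ and $y$, we see that φ is Fréchet differentiable with gradient $R-K$. Consequently $\frac12\|\cdot\|^2+\tau\varphi$ has a Lipschitz gradient, and so it is weakly convex on $U$ whatever the sign of τ. On $U$ we have
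$$F_{\lambda_0}=\nabla\left(\tfrac12\|\cdot\|^2+\tau\varphi\right)+\tau K .$$
It follows that $a(F_{\lambda_0})\le|\tau|\,a(R)<m(\lambda_0)$. By Theorem 2, $F_{\lambda_0}$ is onto.

Now take any $\lambda\in J$. The function $m$ has a positive minimum on the segment joining $\lambda_0$ to λ. Proposition 2, with $S=F_{\lambda_0}$ and $K=(\lambda-\lambda_0)R$, shows that $F_\lambda(H)$ is open. This set is closed by Proposition 3, so it equals $H$. The Lipschitz constant comes from (11).

(iii) A Lipschitz gradient has asymmetry zero. Hence (9) holds at every point of $\mathcal E(T)$, which proves the first assertion.

Clearly (a) implies (b). Assume (b), and suppose that $\{F_\lambda(p_k)\}$ converges. Then $\{R(p_k)\}$ converges, and by (10) so does $\{p_k\}$. Thus $F_\lambda(H)$ is closed, and $F_\lambda$ satisfies (3) on every closed ball. Since $F_\lambda$ is a Lipschitz gradient, Theorem 1 shows that $F_\lambda(H)$ is open. Therefore $T+\lambda I$ is onto.

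Finally, let $b_k\to b$, with $b_k\in(T+\lambda I)(x_k)$ and $b\in(T+\lambda I)(x)$. Applying (b) to the sequence $x_1,x,x_2,x,\dots$ gives $x_k\to x$. So the inverse is point-to-point and continuous. □

**Remark 1.** Condition (9) always holds at $\lambda_0=\rho^{-1}$, where it reads $1>0$. On $(\beta,\eta)$, inequality (12) gives $1/(\theta m(\lambda))\le L(\lambda)$. Thus Theorem 3 contains Corollary 2 and Theorem 3 of [10], with no additional hypothesis on $T$.

We turn to conditions under which maximality need not be assumed.

**Theorem 4.** *Let $T$ be ρ-semimonotone with nonempty graph. Assume that one of the following holds:*

*i) $a(T)<\theta$;*

*ii) $T=\nabla\varphi+K$, where $\varphi:H\to\mathbb R$ is Fréchet differentiable, $\nabla\varphi$ is locally Hölder with exponent $\alpha>1/2$, and $K:H\to H$ is Lipschitz with constant $\ell<\theta$.*

*Then $T$ is maximal ρ-semimonotone, so Theorem 3 applies to it.*

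*Proof.* By Proposition 1, $S=T+\rho^{-1}I$ is θ-expansive, and we must show that it is onto. In case (i) this is Theorem 2, since $a(S)=a(T)$.

In case (ii), the maps $\nabla\varphi+\rho^{-1}I+sK$ with $s\in[0,1]$ are continuous and $(\theta-\ell)$-expansive. For $s=0$ the map is onto by Lemma 2. Propositions 2 and 3 then show that $\operatorname{Ran}S$ is open and closed. □

**Corollary 1.** *Let $T=\partial\varphi$, where $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper and weakly convex on some ball around each point of $H$. Alternatively, let $T=\nabla\varphi$ be defined on $H$ and locally Hölder with exponent $\alpha>1/2$. If $T$ is ρ-semimonotone, then it is maximal, every $\lambda\in(\beta,\eta)$ is regular, and the conclusions of Theorem 3(iii) hold.*

*Proof.* In the first case $a(T)=0$. Also $G(T)\ne\emptyset$, because a proper lower semicontinuous function on $H$ has a Fréchet subgradient at some point [4, Chapter 1, Section 3]. So Theorem 4 gives maximality in both cases.

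It remains to check that $R$ is a gradient. Put
$$h=\varphi+\frac1{2\rho}\|\cdot\|^2,\qquad\psi(p)=\langle p,R(p)\rangle-h(R(p)).$$
With $x=R(p)$ and $y=R(q)$,
$$\psi(q)-\psi(p)-\langle x,q-p\rangle=\langle q-p,y-x\rangle-\big[h(y)-h(x)-\langle p,y-x\rangle\big].$$
In the differentiable case, the bracket is $o(\|y-x\|)$. In the weakly convex case, for $q$ near $p$, inequality (1) places it between $-\frac c2\|y-x\|^2$ and $\langle q-p,y-x\rangle+\frac c2\|y-x\|^2$. Since $\|y-x\|\le\|q-p\|/\theta$, the right side is $o(\|q-p\|)$ in both cases. Hence $R=\nabla\psi$. □

The following examples show the scope and the sharpness of these results. In all of them $H=\ell^2$, and $V$ is the unilateral shift, a linear isometry which is not onto.

**Example 1.** Let $W\ne\mathbb R$ be any open set containing $(\beta,\eta)$, and let $\{\lambda_n\}$ be a dense sequence in $\mathbb R\setminus W$. The diagonal operator $T$ with entries $-\lambda_n$, on its natural domain, is maximal ρ-semimonotone by Proposition 1. Its resolvent is a gradient, and $\mathcal E(T)=W$. So there may be infinitely many intervals of regular parameters besides the one containing the window.

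**Example 2.** The strict inequality (9) cannot be relaxed. Take $0<k<\theta^{-1}$, put $s=\theta^{-1}-k$, and let
$$R=kV-sI,\qquad T=R^{-1}-\rho^{-1}I .$$
By Proposition 1, $T$ is maximal ρ-semimonotone, and $a(R)\le k$. At $\lambda_0=\rho^{-1}+s^{-1}$ we have $F_{\lambda_0}=(k/s)V$. Thus $m(\lambda_0)=k|\lambda_0-\rho^{-1}|$, and $T+\lambda_0I$ is not onto. Theorem 3 then forces $a(R)=k$, so the two sides of (9) are equal.

**Example 3.** The constant θ in Theorem 4 is optimal. By Proposition 1, the bounded linear operator $T=\theta V-\rho^{-1}I$ is ρ-semimonotone and not maximal. It is the sum of a linear gradient and a θ-Lipschitz map, so $a(T)\le\theta$.

**Example 4.** Condition (b) in Theorem 3(iii) cannot be weakened to injectivity. Let $A$ be the diagonal operator with entries $1/n$, and put $R=\theta^{-1}(A-I)$ and $T=R^{-1}-\rho^{-1}I$. Then $T$ is maximal ρ-semimonotone and $R$ is a gradient. However, $F_\eta=A$ is injective and not onto.

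**Remark 2.** We make no claim of sharpness for the exponent $1/2$. In particular, we do not know whether every continuous ρ-semimonotone gradient on an infinite dimensional Hilbert space is maximal.
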